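# A SHORT ELEMENTARY PROOF OF BLUM'S THEOREM ON STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and Summary.** Suppose that at any real level $x$ one can observe a random variable with distribution function $H(y \mid x)$ and unknown mean $M(x)$. The process $\{x_n\}$ of Robbins and Monro [1] is designed to locate the point $\theta$ at which $M$ crosses a given value $\alpha$. Blum [2] proved that $x_n \to \theta$ with probability one under the following assumptions: the variances are bounded; $M$ grows at most linearly; $M(x)-\alpha$ has the sign of $x-\theta$ and is bounded away from zero on compact sets not containing $\theta$; and the step sizes are square summable but not summable.

Blum starts from a convergence theorem of Loève [3], and then excludes in turn escape to infinity, oscillation, and a wrong limit. Dvoretzky [4] obtained the result from a more general theorem. The proof of that theorem by Derman and Sacks [5], chosen in [6] as the shortest, again rests on Loève's theorem. Gladyshev [7] and Robbins and Siegmund [8] work with $(x_n-\theta)^2$. Their route is brief once the convergence of almost supermartingales is granted, but this must be derived from Doob's convergence theorem. Neri, Pischke and Powell [9] use instead Ville's maximal inequality and a separate estimate in the mean.

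We prove Blum's theorem, under exactly his assumptions, with no martingale convergence theorem and no maximal, upcrossing or stopping argument. We keep a running total of the errors of observation and reset it to zero whenever its absolute value exceeds $\epsilon$. Expanding one square shows that there are only finitely many resets. After the last of them, $x_n$ minus the running total moves monotonically toward $\theta$ until it is trapped nearby. The only facts taken from probability theory are the basic rules of expectation and conditional expectation, including that a nonnegative variable with finite mean is finite.

Section 2 contains the whole proof. Sections 3 and 4 obtain the other two theorems of [2], also under the assumptions made there. The argument uses the order of the real line, and does not replace the supermartingale method in higher dimensions.

**2. Approximation of a root.** Let $M(x)=\int y\,dH(y\mid x)$ be measurable. The hypotheses, lettered as in [2], are these.

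A. $\;|M(x)| \le c + d|x|$ for some constants $c, d \ge 0$.

B. $\;\int [y-M(x)]^2\,dH(y\mid x) \le \sigma^2 < \infty$ for all $x$.

C. $\;M(x)<\alpha$ when $x<\theta$, and $M(x)>\alpha$ when $x>\theta$.

D. $\;\inf\{|M(x)-\alpha| : \delta_1 \le |x-\theta| \le \delta_2\} > 0$ whenever $0<\delta_1<\delta_2<\infty$.

The step sizes $a_n$ are positive numbers with

$$\text{(a)}\ \ \sum a_n=\infty, \qquad \text{(b)}\ \ \sum a_n^2<\infty. \tag{2.1}$$

Starting from any number $x_1$, put

$$x_{n+1}=x_n+a_n(\alpha-y_n), \tag{2.2}$$

where $y_n$ has conditional distribution $H(y\mid x_n)$ given the $\sigma$-field $\mathcal F_n$ generated by the earlier observations.

LEMMA 1. *Let $\{\mathcal F_n\}$ be any increasing sequence of $\sigma$-fields. Let $v_n$ be $\mathcal F_{n+1}$-measurable, with $E(v_n\mid\mathcal F_n)=0$ and $\sum Ev_n^2<\infty$. For each $\epsilon>0$ there are random variables $w_n$ with $|w_n|\le\epsilon$ such that, with probability one, $w_{n+1}=w_n+v_n$ for all large $n$.*

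PROOF. Put $w_1=0$. If $|w_n+v_n|\le\epsilon$, put $w_{n+1}=w_n+v_n$ and $I_n=0$. Otherwise *reset*, putting $w_{n+1}=0$ and $I_n=1$. In both cases

$$w_{n+1}^2+\epsilon^2 I_n\le (w_n+v_n)^2 .$$

Since $w_n$ is bounded and $\mathcal F_n$-measurable, $E(w_nv_n)=0$. Hence

$$Ew_{n+1}^2+\epsilon^2EI_n\le Ew_n^2+Ev_n^2 .$$

Summing gives $\epsilon^2E\sum I_n\le\sum Ev_n^2<\infty$, so the number of resets is finite with probability one. ∎

THEOREM 1 (Blum). *Under* A, B, C, D *and* (2.1), *the process* (2.2) *converges to $\theta$ with probability one.*

PROOF. Translating $x$ and $y$, which alters only the constant $c$, we may take $\theta=\alpha=0$. Fix $\epsilon>0$. By B and (2.1b), Lemma 1 applies to $v_n=a_n[M(x_n)-y_n]$. Put $z_n=x_n-w_n$, so that $|x_n-z_n|\le\epsilon$. Since $a_n\to0$, almost every sample sequence has an $N$ such that

$$z_{n+1}=z_n-a_nM(x_n)\quad\text{and}\quad a_n(c+2d\epsilon)\le\epsilon\qquad (n\ge N).$$

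Fix such a sequence and let $n\ge N$. We have $|x_n|\le2\max(\epsilon,|z_n|)$, so A gives

$$a_n|M(x_n)|\le\max(\epsilon,|z_n|).$$

If $|z_n|\le\epsilon$, it follows that $|z_{n+1}|\le2\epsilon$. If $|z_n|>\epsilon$, then $x_n$ has the sign of $z_n$, and by C so does $M(x_n)$. The step is then directed toward zero and does not pass it:

$$|z_{n+1}|=|z_n|-a_n|M(x_n)|. \tag{2.3}$$

Thus from time $N$ on, $z_n$ cannot leave $[-2\epsilon,2\epsilon]$ once it is there.

If it never got there, (2.3) would hold for all $n\ge N$. This would give both

$$\sum_{n\ge N}a_n|M(x_n)|\le|z_N|\qquad\text{and}\qquad \epsilon<|x_n|\le|z_N|+\epsilon\quad(n\ge N),$$

which is impossible by D and (2.1a). Hence $\limsup|x_n|\le3\epsilon$ with probability one. Now take $\epsilon=1,\tfrac12,\tfrac13,\dots$. ∎

The saving comes from squaring the bounded variable $w_n$ in place of $x_n$. The growth of $M$ then never enters an expectation, and no moment of $x_n$ is estimated. Nor are boundedness and convergence of $\{x_n\}$ proved as separate preliminary steps.

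The ingredients have precedents, and our contribution is the short self-contained argument formed from them. Separating the accumulated error from the iterates goes back to Lemma 2 of [2]; for a recent use of auxiliary iterates of the form $x_n-w_n$, with an averaged error $w_n$, see Chandak [10]. The two cases for $z_n$ amount to an inequality of Dvoretzky's type [4], applied to individual sample sequences as in [5]. The bound on the number of resets is a form of the $L^2$ inequality for the jumps of a martingale, due to Pisier and Xu [11] (see also Bourgain [12]), written here as a one-step recursion. By Cauchy's criterion, Lemma 1 implies the convergence of $\sum v_n$, so what Blum takes from [3] has been proved above and not assumed.

**3. Approximation of a maximum.** The same lemma handles the procedure of Kiefer and Wolfowitz [13], for which [2] states a theorem but omits the proof. Let $M$ be measurable and satisfy B, together with the following conditions.

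E. $\;M$ increases strictly to the left of $\theta$ and decreases strictly to the right of $\theta$.

F. For some $\rho,R>0$, we have $|M(x')-M(x'')|<R$ whenever $|x'-x''|<\rho$.

G. To each $\delta>0$ corresponds $\pi(\delta)>0$ such that $|M(x+h)-M(x-h)|\ge h\,\pi(\delta)$ whenever $|x-\theta|>\delta$ and $0<h<\delta/2$.

Take positive numbers $a_n$ and $c_n$ such that

H. $\;c_n\to0,\quad \sum a_n=\infty,\quad \sum(a_n/c_n)^2<\infty$.

Starting from any number $x_1$, put

$$x_{n+1}=x_n+(a_n/c_n)(y_{2n}-y_{2n-1}). \tag{3.1}$$

Given the $\sigma$-field $\mathcal F_n$ generated by $y_1,\dots,y_{2n-2}$, the observations $y_{2n}$ and $y_{2n-1}$ are independent, with distributions $H(y\mid x_n+c_n)$ and $H(y\mid x_n-c_n)$.

THEOREM 2 (Blum). *Under* B, E, F, G *and* H, *the process* (3.1) *converges to $\theta$ with probability one.*

PROOF. Take $\theta=0$, fix $\epsilon>0$, and write

$$m_n=(a_n/c_n)[M(x_n+c_n)-M(x_n-c_n)],\qquad v_n=x_{n+1}-x_n-m_n .$$

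Then $E(v_n\mid\mathcal F_n)=0$ and $Ev_n^2\le2\sigma^2(a_n/c_n)^2$, so Lemma 1 applies. Put $z_n=x_n-w_n$. With probability one we have, for all large $n$,

$$z_{n+1}=z_n+m_n,\qquad 2c_n<\min(\epsilon,\rho),\qquad |m_n|\le Ra_n/c_n\le\epsilon,$$

where the last bound uses F and H. Consider only such $n$.

If $|z_n|\le2\epsilon$, then $|z_{n+1}|\le3\epsilon$. If $|z_n|>2\epsilon$, then $|x_n|>\epsilon$ and both points $x_n\pm c_n$ have the sign of $z_n$. By E, $m_n$ has the opposite sign, and so by G

$$|z_{n+1}|=|z_n|-|m_n|\le|z_n|-a_n\pi(\epsilon).$$

Thus $z_n$ cannot leave $[-3\epsilon,3\epsilon]$, and it must enter this interval because $\sum a_n=\infty$. Hence $\limsup|x_n|\le4\epsilon$ with probability one. Again take $\epsilon=1,\tfrac12,\tfrac13,\dots$. ∎

**4. Approximation of the point at which a median crosses a given value.** For completeness we include Blum's reduction of this problem to Theorem 1. No moments are assumed. Let $H(\alpha\mid x)$ be measurable in $x$, and suppose that

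$$\text{all medians of } H(\cdot\mid x) \text{ lie below } \alpha \text{ if } x<\theta, \text{ and above } \alpha \text{ if } x>\theta; \tag{4.1}$$

$$\inf_{\delta_1\le|x-\theta|\le\delta_2}\left|H(\alpha\mid x)-\tfrac12\right|>0\quad\text{whenever } 0<\delta_1<\delta_2<\infty. \tag{4.2}$$

With $y_n$ drawn as in Section 2, let $s_n=1$ if $y_n>\alpha$ and $s_n=-1$ otherwise. Starting from any number $x_1$, put

$$x_{n+1}=x_n-a_ns_n. \tag{4.3}$$

THEOREM 3 (Blum). *Under* (2.1), (4.1) *and* (4.2), *the process* (4.3) *converges to $\theta$ with probability one.*

PROOF. The recursion (4.3) is (2.2) with observations $s_n$, target value $0$, and regression function $1-2H(\alpha\mid x)$. Conditions A and B hold because $|s_n|=1$, and D is (4.2). By (4.1), $H(\alpha\mid x)\ge\frac12$ for $x<\theta$ and $H(\alpha\mid x)\le\frac12$ for $x>\theta$. By (4.2) both inequalities are strict, which gives C. Theorem 1 therefore applies. ∎
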